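\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\g}{\mathfrak g}
\newcommand{\Sc}{\mathcal S}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Opinion Alignment without Structural Balance: Time-Varying Signed Networks with Small Random Fluctuations of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Altafini's model, a network divided into two hostile camps drives the
opinions to a one-dimensional polarized state, whereas persistent imbalance
drives them to zero. We show that under small noise the opinions become
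one-dimensional whatever the signs are. We consider vector opinions on an
arbitrary directed time-varying signed graph with bounded weights and with
signs that change only at integer times. On every unit interval the weights
are multiplied by independent random factors whose densities are comparable
to the uniform density on $[1-\delta,1+\delta]$. For each
$\delta\in(0,1/2]$, the opinion vectors become collinear in the mean,
uniformly in the initial time and state, if and only if the graph is
uniformly strongly connected. In that case the convergence is exponential,
with a rate bounded below by a power of $\delta$, and the normalized
evolutionary matrix is almost surely asymptotically of rank one. Without
noise these statements fail. As an application, we let the sign of each tie
be reset, at Poisson times, to the sign of the inner product of the two
opinions. Under the same noise and connectivity assumptions, structural
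balance then appears in finite time, and every nonzero initial state leads
almost surely to a nonzero bipartite consensus.
\end{abstract}

\section{Introduction}

Altafini's protocol \cite{Altafini} extends the usual consensus algorithm to
networks with antagonism: an agent moves towards the opinion of a friend and
towards the opposite of the opinion of an enemy. On a static strongly
connected graph the outcome is decided by structural balance. If the agents
form two hostile camps, they reach bipartite consensus. If not, all opinions
tend to zero.

Proskurnikov, Matveev and Cao \cite{PMC} developed this theory for
time-varying graphs. They proved that uniform strong connectivity (USC) and
bounded weights yield consensus in modulus. For cut-balanced graphs they
proved that bipartite consensus occurs exactly when the graph of essential
interactions is strongly connected and structurally balanced. Related
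criteria, based on lifting, on joint balance and on differential
inequalities, are given in \cite{Hendrickx,Meng,Liu,PC}; see also the survey
\cite{Shi}.

These results leave two questions about networks in which friendship and
hostility keep changing. First, in the case of bipartite consensus the
evolutionary matrix tends to a matrix $\rho v^\top$ of rank one
\cite[Lemma~1]{PMC}. The vector $\rho$ describes the camps and $v$ describes
the influence of the agents. For an unbalanced network the limit is zero,
which says nothing about who agrees with whom. Does anything remain of
$\rho$ and $v$? Second, balance is a hypothesis of the theory. It is noted in
\cite[Remark~1]{PMC} that the theory applies once some other process has
balanced the network. Can the opinion dynamics do this themselves?

We answer both questions for networks whose weights are subject to
arbitrarily small independent fluctuations with regular densities, and whose
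signs change no faster than the fluctuations. The nominal network is
otherwise arbitrary: it need not be symmetric, periodic or stationary. Our
main result is that the vector opinions of all agents align along one axis,
uniformly in the initial data, \emph{if and only if} the graph is USC. The
signs do not enter this criterion. Under USC the evolutionary matrix, divided
by its norm, is exponentially close to $u(t)v^\top$ with a constant vector
$v$. Consequently the graph of agreements and disagreements between the
agents is structurally balanced with probability tending to one, even if the
graph of influences is never balanced. When the ties are revised to match the
opinions, at Poisson times or simultaneously at long intervals, the network
itself becomes balanced and the opinions stop decaying.

The emergence of a single axis of disagreement was proved for static
cooperative networks, with generic weights, by DeMarzo, Vayanos and Zwiebel
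\cite{DVZ}. Their argument uses a dominant eigenvector, which is unavailable
for a time-varying graph. We also obtain the corresponding statement for
noisy time-varying cooperative networks.

Alignment is closely related to a gap between the first two singular values
of a product of random matrices. For identically distributed factors this is
a classical subject \cite{GR,GM}. Non-stationary versions of Furstenberg's
theorem \cite{GK,Goldsheid} give growth of the norm for unimodular matrices,
which yields this gap in dimension two. The closest results in higher
dimension are those of Atnip, Froyland, Gonz\'alez-Tokman and Quas
\cite{AFGQ} and of Bednarski, DeWitt and Quas \cite{BDQ}. They separate all
singular values of an arbitrary bounded sequence of matrices perturbed by
noise that has a density on the \emph{whole matrix space}; \cite{BDQ} obtains
the optimal rate, quadratic in the noise. This hypothesis fails for networks.
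Noise creates no new arcs, one step has fewer random parameters than the
matrix has entries, and on a balanced stretch of any length the product stays
in a proper subgroup. Our proof shows that an imbalanced interval makes the
noise non-degenerate over a surrounding window, treats nearly balanced
stretches by a different argument, and combines the two estimates uniformly
over all networks. One step adapts the fluctuation argument of Schenker
\cite{Schenker} for random band matrices.

Balance is known to emerge in several other models. These include appraisal
dynamics on complete graphs \cite{Marvel,Mei1}, randomized updates of
discrete appraisals and opinions on a fixed graph \cite{Mei2}, and
co-evolving opinions and ties on a complete graph \cite{WLG}. Almost sure
polarization of unit vectors under random interactions or random external
influences is studied in \cite{HJMR,GKT,Alidou}. In our application the
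contact graph is an arbitrary directed USC graph, and the noise is too small
to suppress any arc.

Section~\ref{sec.prelim} collects notation and Section~\ref{sec.setup}
describes the model. The main results are stated in Section~\ref{sec.main}
and applied in Section~\ref{sec.apply}. All proofs are in
Section~\ref{sec.proof}.

\section{Preliminaries}\label{sec.prelim}

We write $|x|$ for the Euclidean norm and $|x|_1$, $|x|_\infty$ for the sum
and maximum norms. For a matrix $X$, $s_1(X)\ge s_2(X)\ge\dots$ are its
singular values, $\|X\|=s_1(X)$, and $|X|_\infty=\max_i\sum_j|X_{ij}|$. If
$X$ has $N$ rows, then $\|X\|\le\sqrt N|X|_\infty$. The coordinate vectors
are $e_i$, and $\one$ is the vector of ones. A \emph{sign vector} is an
element of $\{\pm1\}^N$.

\subsection{Signed graphs}

A matrix $A=(a_{ij})\in\R^{N\times N}$ with zero diagonal defines a signed
graph, with an arc from $j$ to $i$ when $a_{ij}\ne0$. Its Laplacian is given
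by
\[
(L[A]x)_i=\sum_j|a_{ij}|(x_i-x_j\sgn a_{ij}).
\]
The graph is \emph{structurally balanced} if there is a sign vector $\rho$
with $\rho_i\rho_ja_{ij}\ge0$ for all $i,j$. One of the two camps may be
empty. We do not require opposite arcs to have the same sign.

Let $w_{ij}(t)\ge0$ be time-varying weights. The \emph{$\ve$-skeleton} of an
interval $J$ consists of the arcs with $\int_Jw_{ij}\,dt\ge\ve$. The graph is
\emph{uniformly strongly connected} (USC) if, for some integer $T\ge1$ and
some $\ve>0$, the $\ve$-skeleton of $[k,k+T]$ is strongly connected for every
integer $k\ge0$. This is equivalent to the definition in \cite{PMC}.

\subsection{Measures of alignment}

Let $X\ne0$ be an $N\times d$ matrix with rows $x_1^\top,\dots,x_N^\top$. Put
\[
r(X)=\frac{s_2(X)}{s_1(X)},\qquad \mu(X)=\frac{\min_i|x_i|}{\|X\|},
\]
\[
\Delta(X)=\max_{i,j}\,\sin\angle(x_i,x_j),
\]
with $\Delta(X)=1$ if some row is zero. Every $x_i$ lies within distance
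$s_2(X)$ of the line spanned by a top right singular vector. Since the sine
of the angle is a metric on lines,
\begin{equation}\label{eq.Delta}
\Delta(X)\le 2r(X)/\mu(X)\quad\text{if }\mu(X)>0.
\end{equation}

We call $X$ \emph{split} if there is a sign vector $\rho$ with
$\rho_i\rho_j\,x_i^\top x_j>0$ for all $i,j$. Equivalently, the
\emph{agreement graph}, with weights $x_i^\top x_j$, is complete and
structurally balanced. (Such configurations are called strictly convex in
\cite{Alidou}.) Taking $\rho_i=\sgn x_i^\top x_1$ shows that
\begin{equation}\label{eq.split}
\Delta(X)<1/\sqrt2\quad\Longrightarrow\quad X\text{ is split}.
\end{equation}

\section{Problem Setup}\label{sec.setup}

Each of $N\ge2$ agents holds an opinion $x_i\in\R^d$ on $d\ge2$ issues. The
opinions obey
\begin{equation}\label{eq.proto}
\dot x_i=\sum_{j}|a_{ij}(t)|\,(x_j\sgn a_{ij}(t)-x_i),
\end{equation}
that is, $\dot X=-L[A(t)]X$. Thus each issue follows the scalar protocol of
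\cite{Altafini,PMC}. Let $\Phi(t,s)$ be the evolutionary matrix. The largest
modulus of a scalar solution does not increase \cite[Lemma~3]{PMC}, so
\begin{equation}\label{eq.nonexp}
|\Phi(t,s)|_\infty\le1,\qquad t\ge s.
\end{equation}
The intervals $[k,k+1)$, with $k$ an integer, are called \emph{epochs}. Their
length is a choice of the time unit.

\begin{assum}\label{ass}
For $i\ne j$ and $t\in[k,k+1)$,
\[
a_{ij}(t)=\xi_{ij}^k\,\sigma_{ij}^k\,w_{ij}(t),\qquad
\xi_{ij}^k=1+\delta\zeta_{ij}^k .
\]
The signs $\sigma^k_{ij}\in\{\pm1\}$ and the measurable weights
$w_{ij}(t)\in[0,R]$ are deterministic, and $0<\delta\le1/2$. The random
variables $\zeta_{ij}^k\in[-1,1]$ are independent, and their densities on
$[-1,1]$ lie between $\Lambda^{-1}$ and $\Lambda$.
\end{assum}

We call $(\sigma,w)$ the \emph{schedule} and the $\xi^k_{ij}$ the
\emph{multipliers}. The multipliers change neither the arcs nor their signs.
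Connectivity always refers to the weights $w$.

\begin{defn}
The protocol establishes \emph{uniform alignment} if
\[
\lim_{t\to\infty}\ \sup_{k,\,X_0\ne0}\Ex\,\Delta(\Phi(k+t,k)X_0)=0,
\]
where $k$ runs over the nonnegative integers.
\end{defn}

Alignment does not depend on the scale of the opinions, so it is meaningful
even when they tend to zero. It does not follow from connectivity alone.

\emph{Example 1.} Take $\delta=0$, $N=3$, and identify $\R^2$ with
$\mathbb C$. With indices modulo $3$ and $p>q>0$, let
\[
\dot x_i=-p(x_{i+1}+x_i)-q(x_{i-1}+x_i).
\]
Put $\omega=e^{2\pi\sqrt{-1}/3}$ and $\lambda=-p(1+\omega)-q(1+\bar\omega)$.
Then $x_i=e^{\lambda t}\omega^i$ is a solution. The three opinions rotate and
decay while keeping angles of $120^\circ$. The eigenvalue $\lambda$ is simple
and not real, so a solution with constant angles close to $120^\circ$ exists
for all nearby constant weights. Hence the noise cannot be replaced by a
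generic choice of constant weights.

\section{Main Results}\label{sec.main}

We first give the criterion for alignment and then describe the asymptotic
form of the solutions. The last subsection treats protocols that are
invariant under translation.

\subsection{A criterion for alignment}

\begin{theorem}\label{thm.main}
Under Assumption~\ref{ass}, the protocol \eqref{eq.proto} establishes uniform
alignment if and only if the graph is USC. If it is USC with constants
$T,\ve$, then there is $K=K(N,R,T,\ve,\Lambda)$ such that, with $c=\delta^K$,
\begin{equation}\label{eq.main}
\Ex\,\Delta(X)\le2e^{-ct},\qquad \Ex\,r(X)\le2e^{-ct}
\end{equation}
for $X=\Phi(k+t,k)X_0$, all integers $k\ge0$, all $t\ge0$ and all $X_0\ne0$.
\end{theorem}

The estimate is the same for all sign sequences, all initial states and all
$d$. The exponent $K$ comes from a compactness argument, and we have no
explicit value for it. Markov's inequality and \eqref{eq.split} give the
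following consequence.

\begin{corollary}\label{cor.split}
Under Assumption~\ref{ass} and USC, every solution with $X(0)\ne0$ satisfies
\[
\Pp\{X(t)\text{ is not split}\}\le3e^{-ct}.
\]
In particular, the expected total time during which the agreement graph is
not structurally balanced is at most $3/c$.
\end{corollary}

\begin{remark}
Some restriction on the speed of sign changes is necessary. Let
$w_{ij}\equiv1$, and let all signs alternate on $2^k$ equal parts of the
$k$th epoch. For fixed $t$ the off-diagonal terms average out, and
$\Phi(k+t,k)$ approaches a positive diagonal matrix as $k\to\infty$. There is
then no uniform alignment.
\end{remark}

\subsection{The asymptotic form of the solutions}

\begin{theorem}\label{thm.rank}
Under Assumption~\ref{ass} and USC, almost surely there are unit vectors
$v,u(t)\in\R^N$ such that
\begin{equation}\label{eq.rank}
\frac{\Phi(t,0)}{\|\Phi(t,0)\|}=u(t)v^\top+O(e^{-ct/2}),
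\end{equation}
with $c$ as in Theorem~\ref{thm.main}. The constant in $O(\cdot)$ is random.
\end{theorem}

Thus, simultaneously for all initial states,
\[
\frac{x_i(t)}{\|\Phi(t,0)\|}=u_i(t)\sum_jv_jx_j(0)+O(e^{-ct/2}).
\]
If $\sum_jv_jx_j(0)\ne0$, the initial opinions determine only the axis and a
common factor. The relative positions $u_i(t)$ on the axis are determined by
the network and its fluctuations. Under bipartite consensus, $u(t)$ tends to
a multiple of $\rho$ and \eqref{eq.rank} reduces to the limit in
\cite[Lemma~1]{PMC}. In general $u(t)$ keeps moving, but the influence vector
$v$ is still defined.

\subsection{Cooperative and repelling protocols}

Another common model of antagonism \cite{Shi} is
\begin{equation}\label{eq.repel}
\dot x_i=\sum_ja_{ij}(t)(x_j-x_i).
\end{equation}
For positive weights this is the classical consensus protocol. Let
$\widetilde X$ be the matrix of deviations $x_i-N^{-1}\sum_jx_j$.

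\begin{theorem}\label{thm.repel}
Let $N\ge3$, and let Assumption~\ref{ass} and USC hold. Every solution of
\eqref{eq.repel} with $\widetilde X(0)\ne0$ satisfies
$\Ex\,r(\widetilde X(t))\le2\exp(-\delta^Kt)$, where
$K=K(N,R,T,\ve,\Lambda)$.
\end{theorem}

So the disagreement becomes one-dimensional whether it grows or decays. For
positive weights this is a time-varying, noisy counterpart of the result of
\cite{DVZ}.

\section{Applications: Ties That Follow the Opinions}\label{sec.apply}

We now let the opinions determine the signs. The weights $w_{ij}$ and the
multipliers are as in Assumption~\ref{ass}, but the signs
$\sigma_{ij}(t)=\sigma_{ji}(t)$ are part of the state. Each pair $\{i,j\}$
has a locally finite set of \emph{revision times}. At such a time
$\sigma_{ij}$ is reset to $\sgn x_i^\top x_j$, or is kept if this inner
product is zero. Between revisions the sign is constant. Let $t_*$ be the
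first time at which $X$ is split and $\sigma_{ij}=\sgn x_i^\top x_j$ for all
pairs.

\begin{theorem}\label{thm.loop}
Let the graph be USC, let $X(0)\ne0$, and let the initial signs be arbitrary.
If $t_*<\infty$, then there is a sign vector $\rho$ such that
$\sigma_{ij}(t)=\rho_i\rho_j$ for all $t\ge t_*$, and
\[
x_i(t)\to\rho_ix_\infty\quad\text{with }x_\infty\ne0.
\]
Moreover:
\begin{enumerate}
\item[(a)] If the revision times of every pair are $\tau,2\tau,\dots$, where
$\tau$ is a positive integer, then $\Pp\{t_*>n\tau\}\le(3e^{-c\tau})^n$, with
$c$ as in Theorem~\ref{thm.main}.
\item[(b)] If the pairs are revised by independent Poisson clocks with any
positive rates, independent of the multipliers, then $t_*<\infty$ almost
surely. Its tail is bounded by a decaying exponential that does not depend on
the initial state.
\end{enumerate}
\end{theorem}

In (a), one revision suffices with high probability once $\tau$ exceeds a
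polynomial in $1/\delta$. The proof of (b) waits for a favorable pattern of
the clocks and gives no useful numerical bound. Both statements fail without
noise. In Example~1 all signs already agree with the inner products, so no
revision has any effect and the opinions vanish.

\begin{remark}
The limit in Theorem~\ref{thm.loop} is a consensus if $\rho=\pm\one$ and is
polarized otherwise. Suppose that the $x_i(0)$ are independent of each other
and of the multipliers and clocks, have symmetric densities, and that
$\sigma_{ij}(0)=\sgn x_i(0)^\top x_j(0)$. Reversing one opinion together with
the signs of its ties maps solutions to solutions. Hence, in case (b), the
final division into camps is uniformly distributed, and consensus has
probability exactly $2^{1-N}$. This symmetry argument is taken from
\cite{HJMR,GKT}.
\end{remark}

\section{Proofs}\label{sec.proof}

Except in the proof of necessity, the graph is USC, and we may assume
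$\ve\le R$. The letters $C$ and $K$ denote positive constants that depend
only on $N,R,T,\ve,\Lambda$ and may change from line to line. Since
$\delta\le1/2$, every such constant lies between $\delta^K$ and $\delta^{-K}$
for a suitable $K$.

Subsection~\ref{sub.an} studies $\Phi$ as an analytic function of the
multipliers. Subsections~\ref{sub.prod} and \ref{sub.frust} lead to an
estimate that is strong when imbalance is frequent.
Subsection~\ref{sub.calm} leads to one that is strong when it is rare. They
are combined in Subsection~\ref{sub.main}.

\subsection{Analytic dependence on the multipliers}\label{sub.an}

To a signed arc we associate the matrix
$E_{ij}^\sigma=e_i(e_i-\sigma e_j)^\top$. In the $k$th epoch
\begin{equation}\label{eq.L}
L[A(t)]=\sum_{i\ne j}\xi_{ij}^k\,w_{ij}(t)\,E_{ij}^{\sigma_{ij}^k}.
\end{equation}
Each $E=E^\sigma_{ij}$ satisfies $E^2=E$, so $e^{-sE}=I-(1-e^{-s})E$. As
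$s\to\infty$, this tends to the map that replaces $x_i$ by $\sigma x_j$.

Let $\Sc$ be the set of schedules on the whole time axis that are bounded by
$R$ and USC with constants $T,\ve$. A schedule on $[0,\infty)$ extends to an
element of $\Sc$ by taking $w_{ij}=R$ for $t<0$. Give $\Sc$ the topology of
convergence of each sign and weak-$*$ convergence of the weights on bounded
intervals. The USC condition is closed, so $\Sc$ is compact. It is also
invariant under integer shifts.

We use the right side of \eqref{eq.L} to define $\Phi$ for arbitrary complex
multipliers. On a bounded time interval, the Peano--Baker series converges
uniformly over $\Sc$ and locally uniformly in $\xi$. Its terms are continuous
in the schedule and in the endpoints. Hence $\Phi$ is an entire function of
$\xi$, and this function depends continuously on the schedule and the
endpoints, in the sense of locally uniform convergence.

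Call $E^\sigma_{ij}$ \emph{active} in epoch $k$ if $\sigma_{ij}^k=\sigma$ and
$\int_k^{k+1}w_{ij}\,dt>0$. By setting all multipliers of the epoch but one
to zero, we obtain the following property.

\smallskip\noindent
(P)\ \emph{If $E$ is active in epoch $k$, then $\Phi(k+1,k)=e^{-sE}$ for
suitable real multipliers, for any $s\in\R$. Zero multipliers give
$\Phi(k+1,k)=I$.}
\smallskip

Such multipliers are outside the support of the noise. They serve only to
show that certain entire functions are not identically zero. The next lemma,
a standard estimate of Cartan type, transfers this information to the
support.

\begin{lemma}\label{lem.sub}
Let $\mathcal F$ be a compact family of entire functions on $\mathbb C^m$
with $0\notin\mathcal F$. There are $C_0,\beta>0$, depending only on
$\mathcal F$, such that for all $f\in\mathcal F$ and $\eta>0$,
\[
\operatorname{vol}\{\xi\in[0,2]^m:|f(\xi)|\le\eta\}\le C_0\eta^\beta .
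\]
\end{lemma}
\begin{IEEEproof}
Let $D$ be the diameter of the cube. By compactness and the identity theorem,
there are $M>\kappa>0$ such that each $f$ is bounded by $M$ on the closed
complex $4D$-neighborhood of the cube, and $|f(\xi^0)|\ge\kappa$ at some
point $\xi^0$ of the cube. For a real unit vector $e$ put
$\varphi(z)=f(\xi^0+ze)$. Let $z_1,\dots,z_n$ be its zeros in $|z|\le2D$.
Jensen's formula gives $n\le n_0:=1+\log_2(M/\kappa)$.

Write $\varphi(z)=\psi(z)\prod_k\frac{z-z_k}{2D}$. Then $|\psi|\le M$ on
$|z|\le4D$ by the maximum principle, and $|\psi(0)|\ge\kappa$. Harnack's
inequality for $\log(M/|\psi|)$ on $|z|<2D$ gives $|\psi|\ge\kappa^3/M^2$ on
$|z|\le D$. So if $|z|\le D$ and $|\varphi(z)|\le\eta<\kappa^3/M^2$, then $z$
lies within $2D(\eta M^2/\kappa^3)^{1/n_0}$ of some $z_k$. Integration in
polar coordinates about $\xi^0$ proves the claim with $\beta=1/n_0$.
\end{IEEEproof}

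All families used below depend only on $N,R,T,\ve$. The joint density of $m$
multipliers is at most $(\Lambda/\delta)^m$. For these families we therefore
have
\begin{equation}\label{eq.small}
\Pp\{|f(\xi)|\le\eta\}\le\delta^{-K}\eta^\beta,\qquad
\Ex|f(\xi)|^{-\beta/2}\le\delta^{-K}.
\end{equation}

The \emph{frustration} of a sign vector $\rho$ on an interval $J$ is
\[
F_J(\rho)=\sum_{i\ne j}\int_J w_{ij}(t)\,
\mathbf 1\{\sigma_{ij}^{\lfloor t\rfloor}\ne\rho_i\rho_j\}\,dt .
\]
For bounded $J$ it is continuous on $\Sc$. Fix
\[
\gamma=\frac1{12N},\qquad \eta_0=\frac{\min(\ve,\gamma)}3 .
\]
Let $P(t,s)$ be the evolutionary matrix of the cooperative protocol with
weights $|a_{ij}|$. It is stochastic, and entrywise
\[
P(k+T,k)\ge e^{-2NRT}\Big(I+\int_k^{k+T}\big(|a_{ij}(t)|\big)_{i,j}\,dt\Big).
\]
By strong connectivity of the skeletons, all entries of $P(k+NT,k)$ are at
least $1/C$. Each such factor contracts the $|\cdot|_1$-distance between rows
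by a fixed ratio. So we can fix a multiple $\ell$ of $NT$, depending only on
$N,R,T,\ve$, such that for all $k,i,j$ and all admissible multipliers
\begin{equation}\label{eq.mix}
|P(k+\ell,k)^\top(e_i-e_j)|_1\le2\gamma .
\end{equation}

\begin{lemma}\label{lem.cancel}
Let $y$ be a unit vector. The estimates \eqref{eq.small} hold, uniformly over
$\Sc$ and all the parameters, for the following functions:
\begin{enumerate}
\item[(a)] $f=e_i^\top\Phi(t,0)y$, where $t\in[\ell,\ell+1]$;
\item[(b)] $f=\psi^\top\Phi(\ell,0)y$, where $|\psi|_1=1$, and
$\rho^\top\psi\ge1/2$ for a sign vector $\rho$ with
$F_{[0,\ell]}(\rho)\le\eta_0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The parameter sets are compact, so it suffices to show that $f\not\equiv0$.
Choose $j$ with $y_j\ne0$ and start with $S=\{j\}$. In each of $N-1$
consecutive intervals of length $T$, the skeleton has an arc from the current
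set $S$ to some agent outside $S$. Apply (P) to this arc in an epoch where it
is active, let $s\to\infty$, and add the agent to $S$. Set all other
multipliers to zero. In the limit, $\Phi y=y_j\rho'$ for a sign vector
$\rho'$. This proves (a).

In (b) we have $\eta_0<\ve$, so each chosen arc is active in some epoch with
the sign prescribed by $\rho$. Using these epochs gives $\rho'=\pm\rho$, and
then $|f|\to|y_j|\,\rho^\top\psi>0$.
\end{IEEEproof}

\subsection{Products with diffuse factors}\label{sub.prod}

Balls of matrices are taken in the Frobenius norm. For $p\in(0,1/2]$, call a
random $n\times n$ matrix \emph{$p$-diffuse} if its law dominates $p$ times
Lebesgue measure on a ball of radius $p$ whose center has norm at most $1/p$.
The next lemma is a moment version, for the first gap, of the phenomenon
established in \cite{AFGQ,BDQ}. Its last step follows the idea of
\cite{Schenker}: if a higher moment of a positive variable is bounded and its
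logarithm fluctuates widely, then a lower moment is small.

\begin{lemma}\label{lem.prod}
Let $n\ge2$ and $Y=M_mb_m\cdots M_1b_1M_0$. Here the $b_k$ are independent,
invertible, $p$-diffuse $n\times n$ matrices, $M_1,\dots,M_m$ are
deterministic invertible matrices, and $M_0\ne0$ is a deterministic
$n\times d$ matrix. Then
\[
\Ex\,r(Y)^{1/4}\le C_n\exp(-p^{K_n}m),
\]
where $C_n$ and $K_n$ depend only on $n$.
\end{lemma}
\begin{IEEEproof}
Replacing $M_0$ by $(M_0M_0^\top)^{1/2}$, we may assume $d=n$. Let $\theta$
be an independent uniform unit vector. Almost surely $y=Y\theta\ne0$. Let
$\Pi_y$ be the orthogonal projector onto $y^\perp$, and put
\[
Q=\|\Pi_yY\|/|y| .
\]
The matrix $Y-\Pi_yY$ has rank at most one, so $r(Y)\le Q$. If $v$ is a top
right singular vector of $Y$, then $Q\le1/|v^\top\theta|$. Hence
\begin{equation}\label{eq.tight}
\Ex\,Q^{1/2}\le C_n .
\end{equation}

Put $\tau=p^2/4$ and $H_u=I+\tau uu^\top$ for a unit vector $u$. Let $U_k$ be
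uniform on the ball of radius $p/2$ concentric with the ball of $b_k$. Then
$U_kH_u$ lies in the ball of $b_k$, and the map $U\mapsto UH_u$ does not
decrease volume. Let $q$ be $p/2$ times the volume of the smaller ball. For
every $u$ we get
\begin{equation}\label{eq.dec}
\operatorname{law}(b_k)=\tfrac q2\operatorname{law}(U_k)
+\tfrac q2\operatorname{law}(U_kH_u)+(1-q)\nu_{k,u},
\end{equation}
where $\nu_{k,u}$ is a probability measure that depends measurably on $u$.

We use \eqref{eq.dec} to sample the $b_k$. Let $\chi_k$ be Bernoulli
variables with mean $q$ and let $\omega_k\in\{0,1\}$ be fair bits, all
independent of each other and of $\theta$. Put $Y_0'=M_0$. Given $Y'_{k-1}$,
let $u_k$ be the unit vector along $Y'_{k-1}\theta$. Draw $b_k'$ from
$\operatorname{law}(U_k)$ if $\chi_k=1$, and from $\nu_{k,u_k}$ otherwise.
Set
\[
Y_k'=M_kb_k'Y'_{k-1},\qquad b_k=b_k'H_{u_k}^{\chi_k\omega_k}.
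\]
Conditionally on $\theta$ and all variables with smaller index, $b_k$ has its
prescribed law. So $(\theta,b_1,\dots,b_m)$ has the correct joint law. The
bits $\omega_k$ are independent of the $\sigma$-field $\mathcal G$ generated
by $\theta$ and all $\chi_k,b_k'$.

The matrix $H_u$ multiplies $u$ by $1+\tau$, and $H_u-I$ has range $\R u$.
Put $S=\sum_k\chi_k\omega_k$. Induction on $k$ shows that
$Y\theta=(1+\tau)^SY_m'\theta$ and that the range of $Y-Y_m'$ lies in
$\R Y_m'\theta$. Therefore
\[
Q=(1+\tau)^{-S}Q',
\]
where $Q'$ is defined from $Y_m'$ and is $\mathcal G$-measurable.

Let $J=\sum_k\chi_k$ and $z=(1+\tau)^{-1/4}$. Averaging over the bits gives
\begin{align*}
\Ex[Q^{1/4}\mid\mathcal G]&=Q'^{1/4}\Big(\frac{1+z}2\Big)^J,\\
\Ex[Q^{1/2}\mid\mathcal G]&=Q'^{1/2}\Big(\frac{1+z^2}2\Big)^J.
\end{align*}
Since $1-z\ge\tau/8$,
\[
\frac{(1+z)^2}{2(1+z^2)}\le1-\frac{(1-z)^2}4\le\kappa:=1-\frac{\tau^2}{256}.
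\]
Thus $\Ex[Q^{1/4}\mid\mathcal G]\le
(\Ex[Q^{1/2}\mid\mathcal G]\,\kappa^J)^{1/2}$. The Cauchy--Schwarz inequality
and \eqref{eq.tight} yield
\[
\Ex\,Q^{1/4}\le C_n^{1/2}\,(1-q\tau^2/256)^{m/2}.
\]
Finally, $q\tau^2/512\ge p^{K_n}$ for a suitable $K_n$.
\end{IEEEproof}

\subsection{Imbalance makes the noise non-degenerate}\label{sub.frust}

For a vector $z\ne0$ let $\g_z=\{Y\in\R^{N\times N}:Yz=0\}$. Let $\Gamma$ be
a strongly connected graph with one sign on each arc. We identify it with the
set of the corresponding matrices $E_{ij}^\sigma$. The second half of the
next proof is the usual orbit argument of geometric control theory \cite{JS}.

\begin{lemma}\label{lem.lie}
There are a sign vector $\rho$ and a finite product $W(s)$ of exponentials of
real multiples of elements of $\Gamma$, with some of the multiples fixed and
the others forming the parameter $s$, such that $W(0)=I$ and the range of
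$W'(0)$ contains $\g_\rho$. If all signs are positive, one can take
$\rho=\one$.
\end{lemma}
\begin{IEEEproof}
Let $\g$ be the Lie algebra generated by $\Gamma$. We first show that
$\g\supseteq\g_\rho$ for some $\rho$. For distinct $i,j,k$,
\begin{equation}\label{eq.bracket}
E_{ij}^\sigma-[E_{ij}^\sigma,E_{jk}^{\sigma'}]=E_{ik}^{\sigma\sigma'}.
\end{equation}
Put $S_{ik}=\{\sigma:E_{ik}^\sigma\in\g\}$. Applying \eqref{eq.bracket} along
a simple path shows that every $S_{ik}$ is nonempty. The matrices
$E_{ik}^{\rho_i\rho_k}$, $i\ne k$, form a basis of $\g_\rho$. So it suffices
to find $\rho$ with $\rho_i\rho_k\in S_{ik}$ for all $i\ne k$. If all signs
are positive, $\rho=\one$ has this property.

Let $N\ge3$. If some $S_{ij}$ contains both signs, then so do $S_{ik}$ and
$S_{kj}$ for every $k\notin\{i,j\}$. Repeating this reaches all ordered
pairs, and any $\rho$ will do. Otherwise $S_{ij}=\{s_{ij}\}$ for all pairs,
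and $s_{ik}=s_{ij}s_{jk}$ for distinct indices. Comparing with
$s_{jk}=s_{ji}s_{ik}$ gives $s_{ij}=s_{ji}$. Then $\rho_1=1$ and
$\rho_i=s_{1i}$ define the required vector.

Let $N=2$ and $\Gamma=\{E,E'\}$. If the two signs equal $\sigma$, take
$\rho=(1,\sigma)^\top$. If they differ, a direct computation shows that
$E,E',[E,E'],[E,[E,E']]$ are linearly independent, so $\g=\R^{2\times2}$.

Now let $G$ be the group generated by the matrices $e^{sE}$ with
$E\in\Gamma$, and let $V$ be the span of all $gEg^{-1}$ with $g\in G$ and
$E\in\Gamma$. The space $V$ contains $\Gamma$ and is invariant under
conjugation by $G$. It is therefore invariant under brackets with $\Gamma$,
so $V\supseteq\g$. Choose a basis $g_kE_kg_k^{-1}$ of $V$ and put
$W(s)=\prod_kg_ke^{s_kE_k}g_k^{-1}$.
\end{IEEEproof}

\begin{lemma}\label{lem.diffuse}
There is an integer $\ell'$, depending only on $N,R,T,\ve$, such that
$\Phi(\ell',-\ell')$ is $\delta^K$-diffuse for every schedule in
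\[
\Sc_0=\{(\sigma,w)\in\Sc:\ \min_\rho F_{[0,2\ell]}(\rho)\ge\eta_0\}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: full rank for one schedule.} Say that $\Gamma$ occurs in an
interval if each of its elements is active in some epoch of the interval.
Some strongly connected $\Gamma$ occurs in each interval $[kT,(k+1)T]$. There
are finitely many such graphs. So some $\Gamma_+$ occurs for infinitely many
$k>0$, and some $\Gamma_-$ for infinitely many $k<0$. Let $\rho_\pm$ and
$W_\pm$ be given by Lemma~\ref{lem.lie}.

If $\rho_+\ne\pm\rho_-$, put $h=I$. Otherwise, since the schedule is in
$\Sc_0$, some $E=E_{ij}^\sigma$ with $\sigma=-\rho_{-,i}\rho_{-,j}$ is active
in $[0,2\ell]$. In that case put $h=e^{-E}$, so that
\[
h\rho_-=\rho_--2(1-e^{-1})\rho_{-,i}e_i .
\]
In both cases $\rho_+$ and $h\rho_-$ are linearly independent.

Use (P), with a separate epoch for each exponential factor. For large $\ell'$
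the map $\xi\mapsto\Phi(\ell',-\ell')$, restricted to a suitable real affine
subspace, then equals $W_+(s_+)\,h\,W_-(s_-)$. The range of its derivative at
$s_\pm=0$ contains
\[
\g_{\rho_+}h+h\g_{\rho_-}=(\g_{\rho_+}+\g_{h\rho_-})h=\R^{N\times N}.
\]
The last equality holds because $\g_z+\g_{z'}=\R^{N\times N}$ for linearly
independent $z,z'$.

\emph{Step 2: a common window.} Let $f_{\ell'}(\xi)$ be the sum of the
squares of the $N^2\times N^2$ minors of the Jacobian matrix of
$\xi\mapsto\Phi(\ell',-\ell')$. The sets of schedules with
$f_{\ell'}\not\equiv0$ are open and increase with $\ell'$. By Step~1 they
cover the compact set $\Sc_0$. So a single $\ell'$ works for all of $\Sc_0$,
and Lemma~\ref{lem.sub} applies to the family $\{f_{\ell'}\}$.

\emph{Step 3: a lower bound for the density.} Let $m$ be the number of
multipliers in the window. The cube $|\xi-\one|_\infty\le\delta/2$ has volume
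$\delta^m$. By Lemma~\ref{lem.sub}, it contains a point $\xi^0$ at which some
minor has modulus at least $\delta^K$. Write $\xi=(\xi',\xi'')$, where $\xi'$
consists of the $N^2$ variables of this minor. The first two derivatives of
$\Phi$ are bounded by $C$ on $[0,2]^m$. So the least singular value of
$\partial\Phi/\partial\xi'$ at $\xi^0$ is at least a number $a=\delta^K$.

Put $b=\min(a,\delta)/C$ with $C$ large. When $\xi'$ and $\xi''$ are within
$b$ of their values at $\xi^0$, the point $\xi$ lies in the support of the
noise, and $\partial\Phi/\partial\xi'$ differs from its value at $\xi^0$ by
at most $a/2$. By the inverse function theorem, for each such $\xi''$ the
$\xi'$-ball of radius $b$ is mapped injectively onto a set that contains the
ball of radius $ab/2$ about the image of its center. If $\xi''$ is within
$ab/C$ of its value at $\xi^0$, this set contains the ball of radius $ab/4$
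about $\Phi(\xi^0)$.

The Jacobian determinant is at most $C$, and the density of $\xi$ is at least
$\Lambda^{-m}$ on its support. Changing variables and integrating over
$\xi''$, we see that the law of $\Phi$ dominates $\delta^K$ times Lebesgue
measure on the last ball. Its center has norm at most $C$.
\end{IEEEproof}

\subsection{Nearly balanced stretches}\label{sub.calm}

Call $J_k=[k\ell,(k+1)\ell]$ the $k$th \emph{block}. The block is \emph{calm}
if $F_{J_k\cup J_{k+1}}(\rho)\le\eta_0$ for some sign vector $\rho$. This is
a deterministic property of the schedule.

\begin{lemma}\label{lem.calm}
There is $\alpha\in(0,1]$, depending only on $N,R,T,\ve$, with the following
property. If $B$ is the evolutionary matrix over $n\ge1$ consecutive calm
blocks, then for every deterministic $X\ne0$,
\[
\Ex\,r(BX)^\alpha\le\delta^{-K}(4/9)^{\alpha n}\,r(X)^\alpha .
\]
\end{lemma}
\begin{IEEEproof}
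Let $\rho,\rho'$ be sign vectors of the calm blocks $J_k,J_{k+1}$. If
$\rho'\ne\pm\rho$, the $\ve$-skeleton of $J_{k+1}$ has an arc with
$\rho_i\rho_j\ne\rho'_i\rho'_j$. At each time this arc contributes to the
frustration of $\rho$ or of $\rho'$. This gives $\ve\le2\eta_0$, which is
false. So all $n$ blocks share one sign vector. After the orthogonal change
of variables $x_i\mapsto\rho_ix_i$, we may assume that it is $\one$.

Write $B=B_n\cdots B_1$, where $B_j$ corresponds to the $j$th of these
blocks, and let $P_j$ be the corresponding cooperative matrix. Variation of
constants and \eqref{eq.nonexp} give $|B_j-P_j|_\infty\le3\eta_0\le\gamma$.
By \eqref{eq.mix}, $B_j$ is then within $3\gamma$, in the norm
$|\cdot|_\infty$, of a matrix with equal rows. Hence
\begin{equation}\label{eq.wedge}
s_1(B_j)s_2(B_j)\le\sqrt N\cdot3\gamma\sqrt N=1/4 .
\end{equation}

Consider the cone of vectors $\psi$ with $s:=\one^\top\psi\ge|\psi|_1/2$.
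Such a vector is the sum of a nonnegative vector of mass $s$ and a vector of
zero sum whose $|\cdot|_1$-norm is at most $|\psi|_1$. So \eqref{eq.mix}
gives $|P_j^\top\psi|_1\le s+\gamma|\psi|_1$. Consequently
\[
|B_j^\top\psi|_1\le(1+4\gamma)s,\qquad
\one^\top B_j^\top\psi\ge(1-2\gamma)s .
\]
Since $\gamma\le1/8$, the cone is invariant under $B_j^\top$, and $s$ is
multiplied by at least $3/4$. Thus $\psi=(B_n\cdots B_2)^\top e_1$ lies in
the cone and $|\psi|_1\ge(3/4)^n$.

Let $y$ be a top left singular vector of $X$, and put
$f=\psi^\top B_1y/|\psi|_1$. Then $s_1(BX)\ge(3/4)^n|f|\,s_1(X)$. The product
$s_1s_2$ is the norm of the second exterior power, so it is
submultiplicative. Together with \eqref{eq.wedge} this gives
\[
r(BX)=\frac{s_1(BX)s_2(BX)}{s_1(BX)^2}\le(4/9)^n|f|^{-2}r(X).
\]
The vector $\psi$ is independent of $B_1$. Condition on $\psi$ and apply
Lemma~\ref{lem.cancel}(b) with $\alpha=\beta/4$.
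\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm.main} and
\ref{thm.rank}}\label{sub.main}

Over an interval of length at most $\ell$, both $\Phi$ and $\Phi^{-1}$ are
bounded by $C$. Over such an interval, therefore,
\begin{equation}\label{eq.cond}
r(\Phi X)\le Cr(X).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.main}]
\emph{Sufficiency.} By shift invariance we may take $k=0$. Put
$X(t)=\Phi(t,0)X_0$ and $n=\lfloor t/\ell\rfloor$. Let $\nu$ be the number of
blocks among $J_0,\dots,J_{n-1}$ that are not calm. We give two estimates,
both of which use $r\le1$.

The calm blocks form at most $\nu+1$ runs. Apply Lemma~\ref{lem.calm} to each
run, conditionally on the past, and apply \eqref{eq.cond} to the other blocks
and to $[n\ell,t]$. This gives
\begin{equation}\label{eq.b1}
\Ex\,r(X(t))\le\delta^{-K(\nu+1)}(4/9)^{\alpha n}.
\end{equation}

If $J_j$ is not calm, then $\Phi(j\ell+\ell',j\ell-\ell')$ is
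$\delta^K$-diffuse by Lemma~\ref{lem.diffuse}. At least $\nu/C-C$ of these
windows are disjoint and lie in $[0,t]$. Condition on the multipliers outside
them and apply Lemma~\ref{lem.prod}. This gives
\begin{equation}\label{eq.b2}
\Ex\,r(X(t))\le C\exp(-\delta^K\nu).
\end{equation}

Choose $K'$ so large that, for all $\delta\le1/2$, the inequality
$\nu\le\delta^{K'}n$ implies $\delta^{-K\nu}\le(9/4)^{\alpha n/2}$. Use
\eqref{eq.b1} if $\nu\le\delta^{K'}n$ and \eqref{eq.b2} otherwise. In both
cases, with a new $K$,
\begin{equation}\label{eq.b3}
\Ex\,r(X(t))\le\delta^{-K}\exp(-\delta^Kt).
\end{equation}

Next let $t\ge\ell$, put $j=\lfloor t\rfloor-\ell$, and let $y$ be a top left
singular vector of $X(j)$. By \eqref{eq.nonexp},
\[
|x_i(t)|\ge|e_i^\top\Phi(t,j)y|\,\|X(j)\|
\ge|e_i^\top\Phi(t,j)y|\,\frac{\|X(t)\|}{\sqrt N}.
\]
Since $y$ is independent of $\Phi(t,j)$, Lemma~\ref{lem.cancel}(a) yields
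\begin{equation}\label{eq.mu}
\Pp\{\mu(X(t))\le\eta\}\le\delta^{-K}\eta^\beta .
\end{equation}
By \eqref{eq.Delta},
\[
\Ex\,\Delta(X(t))\le\delta^{-K}\eta^\beta+2\eta^{-1}\Ex\,r(X(t)).
\]
Take $\eta=\exp(-\delta^Kt/2)$, with the $K$ of \eqref{eq.b3}. Then
$\Ex\,\Delta(X(t))$ also satisfies a bound of the form \eqref{eq.b3}. After
increasing $K$, this bound holds trivially for $t<\ell$ as well.

It remains to remove the prefactor. If a number $Z\in[0,1]$ satisfies
$Z\le\delta^{-K}\exp(-\delta^Kt)$ with $K\ge1$, then
\[
Z\le Z^{\delta/K}\le\delta^{-\delta}\exp(-\delta^{K+1}t/K).
\]
Since $\delta^{-\delta}<2$, this proves \eqref{eq.main}.

\emph{Necessity.} Suppose that the graph is not USC, and fix an integer
$t\ge1$. For each $\eta>0$ there are an integer $k\ge0$ and a nonempty proper
set $S$ of agents such that
\[
\sum_{i\in S,\,j\notin S}\int_k^{k+t}w_{ij}\,ds\le\eta .
\]
Deleting these arcs changes $\Phi=\Phi(k+t,k)$ by at most $3\eta$ in the norm
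$|\cdot|_\infty$. After the deletion, the agents of $S$ evolve autonomously.
Also, over a time $t$ no solution of either system loses more than a factor
$a=e^{-3NRt}$ in the maximum norm.

Let $\one_S$ be the indicator vector of $S$, and put $y=\Phi\one_S$ and
$z=\Phi(\one-\one_S)$. For all values of the multipliers, there is $i\in S$
with $|y_i|\ge a-3\eta$ and $|z_i|\le3\eta$, and there is $j$ with
$|z_j|\ge a$ and $|y_j|\le1$. Give the agents of $S$ the initial opinion
$e_1$, and the others $\eta^{-1/2}e_2$. The final opinions of $i$ and $j$ are
$y_ie_1+\eta^{-1/2}z_ie_2$ and $y_je_1+\eta^{-1/2}z_je_2$. As $\eta\to0$,
their lines approach $\R e_1$ and $\R e_2$, uniformly in the multipliers. So
the supremum in the definition of uniform alignment equals $1$ for every
integer $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.rank}]
Write $\Phi_t=\Phi(t,0)$ and apply \eqref{eq.main} with $X_0=I$. The sum
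$\sum_ke^{ck/2}r(\Phi_k)$ has finite mean, so $r(\Phi_k)=O(e^{-ck/2})$ almost
surely. Let $v_k$ be a top right singular vector of $\Phi_k$. For
$t\in[k,k+1]$,
\begin{equation}\label{eq.vk}
\|\Phi_t(I-v_kv_k^\top)\|\le Cs_2(\Phi_k)\le Cr(\Phi_k)\|\Phi_t\| .
\end{equation}
At $t=k+1$ the left side is at least
$\|\Phi_{k+1}\|\sin\angle(v_k,v_{k+1})$. Hence the projectors $v_kv_k^\top$
converge to a projector $vv^\top$, with error $O(e^{-ck/2})$. Now
\eqref{eq.vk} gives \eqref{eq.rank} with $u(t)=\Phi_tv/|\Phi_tv|$.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm.repel} and \ref{thm.loop}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.repel}]
The generator of \eqref{eq.repel} is
$-\sum\xi_{ij}^k\sigma_{ij}^kw_{ij}E_{ij}^{+}$. So the analytic dependence on
$\xi$ and property (P) hold as before, with every arc represented by
$E^+_{ij}$. The evolutionary matrix fixes $\one$. Let $\Pi$ be the orthogonal
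projector onto $\one^\perp$. Then $\widetilde X$ evolves by the invertible
maps $\Pi\Phi\Pi$ of $\one^\perp$, a space of dimension $N-1\ge2$.

The map $Y\mapsto\Pi Y\Pi$ takes $\g_{\one}$ onto the space of all linear
maps of $\one^\perp$. By Lemma~\ref{lem.lie} and (P), for every schedule in
$\Sc$ the map $\xi\mapsto\Pi\Phi(\ell',-\ell')\Pi$ has rank $(N-1)^2$ at some
real point once $\ell'$ is large. Steps 2 and 3 in the proof of
Lemma~\ref{lem.diffuse} now apply with $\Sc$ in place of $\Sc_0$. Thus, for
one value of $\ell'$, every window of length $2\ell'$ with integer endpoints
is $\delta^K$-diffuse on $\one^\perp$. Lemma~\ref{lem.prod} with
$m=\lfloor t/(2\ell')\rfloor$ gives a bound of the form \eqref{eq.b3}, and
the prefactor is removed as before.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.loop}]
At time $t_*$ there is a sign vector $\rho$ with $\sigma_{ij}=\rho_i\rho_j$
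and $z_i^\top z_j\ge a>0$ for all $i,j$, where $z_i=\rho_ix_i$. While the
signs are unchanged, the $z_i$ obey the cooperative protocol. They are then
convex combinations of the vectors $z_j(t_*)$, so $z_i^\top z_j\ge a$
continues to hold. Hence no revision changes a sign. By \eqref{eq.mix} the
$z_i$ converge to a common vector $x_\infty$, and $|x_\infty|^2\ge a$.

Note that $X(t)$ never vanishes, because evolutionary matrices are
invertible. Conditionally on the past at an integer time, the future
multipliers keep their laws. So Theorem~\ref{thm.main} and \eqref{eq.mu}
apply, conditionally, to the solution obtained by freezing the current signs.

(a) Given the past at time $j\tau$, Corollary~\ref{cor.split} shows that
$X((j+1)\tau)$ is split with probability at least $1-3e^{-c\tau}$. In that
case $t_*\le(j+1)\tau$. Iterating proves the bound.

(b) By \eqref{eq.main} and \eqref{eq.mu}, there are an integer $\tau$ and a
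number $\eta>0$ with the following property. For every integer $k$ and every
state at time $k$, the solution with frozen signs satisfies $\Delta\le1/2$
and $\mu\ge\eta$ at time $k+\tau$ with probability at least $1/2$. On this
event there is a sign vector $\rho$ such that, at time $k+\tau$,
\[
\rho_i\rho_j\,x_i^\top x_j\ge\tfrac12\eta^2\|X\|^2\quad\text{for all }i,j.
\]
Whatever the signs are, $\|\dot X\|\le C\|X\|$. So these products remain
positive for a further time $h\in(0,1)$ that depends only on $\eta$ and $C$.

Consider the event that no clock rings in $(k,k+\tau]$ and every clock rings
in $(k+\tau,k+\tau+h]$. It has a probability $p_0>0$ that does not depend on
$k$, and it is independent of the past and of the multipliers. If both events
occur, then $t_*\le k+\tau+1$. Therefore
$\Pp\{t_*>n(\tau+1)\}\le(1-p_0/2)^n$.
\end{IEEEproof}

\section{Conclusions and Related Works}

Uniform strong connectivity was introduced into the theory of signed networks
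as a sufficient condition for modulus consensus \cite{PMC,Meng}. Under the
small fluctuations of Assumption~\ref{ass}, it is the exact condition for
uniform alignment of vector opinions, for every sequence of signs. The
rank-one structure known for balanced networks survives in unbalanced ones
after normalization. When the ties are revised according to the opinions, as
in Theorem~\ref{thm.loop}, this structure produces structural balance and a
nonzero bipartite consensus.

Several questions remain open. We do not know the best exponent $K$, or how
the rate depends on $N$; for non-degenerate additive noise the rate is
quadratic \cite{BDQ}. Our proof uses densities and independence across arcs,
so it does not cover discrete noise or a multiplier shared by two opposite
arcs. Finally, Theorem~\ref{thm.loop} relies on long intervals without
revisions, and it makes no claim about signs that follow the opinions
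instantaneously.

\end{document}
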